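# Vanishing Distributed Forgetting-factor Regret over Undirected Connected Networks without Finite Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed forgetting-factor regret (DFFR) controls the error of a network at its final iteration. For convex losses with two-point bandit feedback, the known bound on DFFR stays away from zero even when the minimizer never moves. Under the same assumptions and feedback, we give an algorithm whose DFFR tends to zero almost surely. It needs only some prescribed bound, however large, on the number of jumps of each size that the minimizers make. Their path length may be infinite, they may lie on the boundary, and the local losses may otherwise change arbitrarily. A projection-free algorithm reaches the same limit with dimension-free bounds. We also improve the finite-horizon bound. Finally, we show that no algorithm succeeds for all convergent sequences of minimizers, and that a bound on the one-step drift suffices if and only if it is summable.

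**Index Terms:** Distributed forgetting-factor regret, distributed online optimization, bandit feedback, projection-free methods.

## I. Introduction

In online optimization, each decision is made before its loss is known. Sublinear regret guarantees good decisions on average, but it permits large errors infinitely often. Liu, Zhao and Yin [1] therefore introduced forgetting-factor regret, which dominates the error at the final iteration.

Mo, Li, Zuo and Wang [2] extended this metric to multi-agent systems. Their main theorem treats smooth convex losses of which each agent sees two values per round. Its bound contains the terms

$$
\sum_{t=1}^T\rho^{T-t}\Big(\frac{\alpha_t n\sigma^2}{2}+\frac{2M\tilde\theta_t}{\alpha_t}\Big)+\frac{2M^2}{\alpha_T},
\qquad \sigma\ge 9L+\frac{2dL}{\rho-\lambda}. \tag{1}
$$

Here $n$ is the number of agents, $d$ the dimension, $L$ the Lipschitz constant and $M$ the radius of the feasible set. The step size is $\alpha_t$, and $\tilde\theta_t$ is the drift of the minimizer over a slightly shrunken set. The forgetting factor $\rho$ must exceed a mixing rate $\lambda$.

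For all step sizes, (1) is at least $2\sigma M\sqrt n$, which exceeds the trivial bound $2LM$ on the final error. The projection-free theorem of [2] does give a zero limit. However, it assumes that the distance from the decisions to the minimizers tends to zero.

Other per-round guarantees use strong convexity or gradual change of the objective [1], [3], [4]. Without these, the closest results are bounds on cumulative error that do not grow with the horizon. Yang et al. [5] obtain $O(1+P)$, where $P$ is the path length of the minimizers, from gradients that vanish at the minimizers. Their two-point bounds involve the horizon or the gradient variation. Recent work on inverse optimization [6], [7] obtains bounded cumulative loss for a fixed target from separating hyperplanes. These bounds do not give a vanishing final error when $P=\infty$, and we know of no earlier result that does so under the assumptions of [2].

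The contributions of this paper are the following.

(1) We remove the error floor from the main theorem of [2], for every $\rho\in(0,1)$ and with no condition on the iterates (Theorem 1). A single tuning covers all minimizer sequences of finite $q$-variation, for all $q<\infty$. Every convergent sequence is covered by some tuning.

(2) We improve (1) at finite horizons (Theorem 2). We also obtain a zero limit without projections onto the feasible set, again with no condition on the iterates (Theorem 3).

(3) We show that some prior restriction of this kind on the minimizers is necessary, even with full information (Theorem 4).

The main new tool is a one-sided two-point signal. It is exactly zero at a constrained minimizer, and its mean makes progress toward every minimizer. We feed it to a sum of learners that work at different spatial scales.

Several other ingredients are borrowed. Each learner is online gradient descent [8]. Adding learners across scales follows chaining and its relatives [9], [10], and decomposing a path by its jumps is classical [11]. Integration by parts underlies the bandit estimator of [12], and random feasible directions appear in static optimization [13]. Further sources are credited where they are used.

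Section II states the problem and three lemmas. Sections III and IV treat the gradient-free and projection-free algorithms. Section V contains examples and lower bounds.

*Notation:* $\mathbb B$ is the Euclidean unit ball, $P_K$ is the projection onto $K$, and $x[j]$ is the $j$th coordinate of $x$. The first coordinate vector is $\mathbf e_1$.

## II. Problem description and lemmas

In round $t$, agent $i$ chooses $x_i^t\in X\subset\mathbb R^d$, queries its loss $f_i^t$, and exchanges one message with each neighbor. The losses are fixed in advance. Let $f_t=\frac1n\sum_i f_i^t$, and let $x_*^t$ be any minimizer of $f_t$ on $X$. The error and the DFFR are

$$
e_t=\frac1n\sum_{i=1}^n\big[f_t(x_i^t)-f_t(x_*^t)\big],\qquad R_T^F=\sum_{t=1}^T\rho^{T-t}e_t .
$$

Since $e_t\ge0$, we have $R_T^F\to0$ if and only if $e_t\to0$. Jensen's inequality also gives

$$
\sum_{T\ge1}\big((1-\rho)R_T^F\big)^m\le\sum_{t\ge1}e_t^m\qquad(m\ge1). \tag{2}
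$$

We choose the unit of length so that $M=1$. The following assumptions are all made in [2, Theorem 1].

**Assumption 1.** Each $f_i^t$ is convex and differentiable. For all $x,y\in X$, it satisfies $\|\nabla f_i^t(x)\|\le L$ and

$$f_i^t(y)\le f_i^t(x)+\langle\nabla f_i^t(x),y-x\rangle+\tfrac{L_s}{2}\|y-x\|^2 .$$

We write $A=\max\{L,L_s\}$.

**Assumption 2.** $X$ is convex and compact, and $r\mathbb B\subset X\subset\mathbb B$ for some $r>0$.

**Assumption 3.** The communication graph is undirected and connected.

**Movement of the minimizers.** Let $\theta_t=\|x_*^{t+1}-x_*^t\|$. For a set $I$ of rounds, the *jump count* $N_k(I)$ is the supremum of all $m$ for which there are $t_0<\dots<t_m$ in $I$ with

$$\|x_*^{t_j}-x_*^{t_{j-1}}\|>2^{-k}\qquad(1\le j\le m).$$

The *$q$-variation* $V_q(I)$ is the supremum of $\sum_j\|x_*^{t_j}-x_*^{t_{j-1}}\|^q$ over increasing sequences in $I$. We omit $I$ when it consists of all rounds. Thus $V_1=\sum_t\theta_t$ is the path length, and $N_k\le2^{kq}V_q$. By the Cauchy criterion, the minimizers converge exactly when every $N_k$ is finite.

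A *gauge* is a continuous nondecreasing function $\phi:(0,1]\to(0,1]$. Our measure of movement is

$$
J_\phi=\sum_{k\ge1}8^{-k}\phi(2^{-k})(1+N_k).
$$

**Layered update.** Fix positive thresholds $b_k\to0$. The state consists of layers $v^k\in B_k=3\cdot2^{-k}\mathbb B$ for $k\ge1$, all initially zero. Its output is $v=\sum_kv^k$, so $\|v\|\le3$. On receiving a signal $\xi\in\mathbb R^d$, it sets

$$
v^k\leftarrow P_{B_k}\big(v^k+2^{-k}\xi/b_k\big)\quad\text{for every }k\text{ with }0<\|\xi\|\le b_k. \tag{3}
$$

Each signal changes finitely many layers, and each projection in (3) is a rescaling.

**Communication.** Root a shortest-path spanning tree at a center of the graph. Its height $h_0$ is at most $n/2$. Passing partial sums up the tree and the total down gives every agent the average of the round-$t$ observations before round $t+\tau$, where

$$\tau=\max\{1,2h_0\}\le n .$$

With pipelining, each tree edge carries one sum in each direction per round.

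We handle this delay by interleaving [14]. Each agent keeps $\tau$ copies of the state. Copy $t\bmod\tau$ supplies the output $v_t$ and later receives the signal $\xi_t$. The agents share a random seed, so they all make the same decision $x_t$.

*Remark 1.* The proofs use the network only through the delay $\tau$. They also apply to directed or switching graphs on which flooding takes bounded time.

**Lemma 1.** Let $h(s)=\sum_{k\ge1}2^{-k}\min\{1,s/b_k\}$. A signal $\xi$ moves the output by at most $h(\|\xi\|)$. For any finite set $I$ of consecutive rounds of one copy, and any signals,

$$
\sum_{t\in I}\langle\xi_t,x_*^t-v_t\rangle\le36\sum_{k\ge1}2^{-k}b_k\big(1+N_k(I)\big)+6\sum_{t\in I}\|\xi_t\|\,h(\|\xi_t\|).
$$

*Proof.* The first claim follows from (3), because projections are nonexpansive.

For the second, relabel $I$ as $1,2,\dots$ and set $a_t^0=0$. For $k\ge1$, let $a_1^k=x_*^1$. Keep $a_t^k=a_{t-1}^k$ if $\|x_*^t-a_{t-1}^k\|\le2^{-k}$, and otherwise reset $a_t^k=x_*^t$. Then $\|a_t^k-x_*^t\|\le2^{-k}$ for all $k\ge0$, and $a^k$ changes at most $N_k(I)$ times.

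Put $z_t^k=a_t^k-a_t^{k-1}$. We have $z_t^k\in B_k$ and $\sum_kz_t^k=x_*^t$. Moreover, $I$ splits into at most $1+2N_k(I)$ stretches on which $z^k$ is constant.

For every layer and round,

$$
\langle\xi_t,z_t^k-v_t^k\rangle\le 2^{k-1}b_k\big(\|v_t^k-z_t^k\|^2-\|v_{t+1}^k-z_t^k\|^2\big)+6\cdot2^{-k}\|\xi_t\|\min\{1,\|\xi_t\|/b_k\}.
$$

If the layer is updated, this follows by expanding $\|v_{t+1}^k-z_t^k\|^2\le\|v_t^k+2^{-k}\xi_t/b_k-z_t^k\|^2$. Otherwise the first term is zero, and we use that $B_k$ has diameter $6\cdot2^{-k}$.

On each stretch, the first term telescopes to at most $18\cdot2^{-k}b_k$. Summing over stretches and layers proves the lemma. ∎

**Lemma 2.** Let $b(u)=u^2\phi(u)$, $b(0)=0$ and $b_k=b(2^{-k})$. Then $h(b(u))\le4u$ on $[0,1]$. If $\|\xi_t\|\le b(u_t)$ with $u_t\in[0,1]$ for all $t$, then for every $T$,

$$
\sum_{t=1}^T\Big(\langle\xi_t,x_*^t-v_t\rangle-24u_t\|\xi_t\|\Big)\le36\tau J_\phi. \tag{4}
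$$

*Proof.* Let $u>0$. The terms of $h(b(u))$ with $2^{-k}<u$ sum to at most $2u$. Each remaining term is at most $2^ku^2$, since $\phi$ is nondecreasing, so these terms also sum to at most $2u$. Now add Lemma 1 over the $\tau$ copies. ∎

**Lemma 3.** If $U\ge0$ is Lipschitz on $X$ and $z\in X$, then

$$\int_X\big[\langle\nabla U(y),z-y\rangle-d\,U(y)\big]\,\mathrm dy\le0 .$$

*Proof.* For $0<\gamma<1$, the map $y\mapsto y+\gamma(z-y)$ sends $X$ into itself and has Jacobian $(1-\gamma)^d$. Hence

$$\int_XU(y+\gamma(z-y))\,\mathrm dy\le(1-\gamma)^{-d}\int_XU(y)\,\mathrm dy .$$

Subtract $\int_XU$, divide by $\gamma$, and let $\gamma\downarrow0$. Rademacher's theorem and dominated convergence give the claim. ∎

## III. DFFR of the Layered Gradient-free Algorithm

The usual two-point estimator remains noisy at a boundary minimizer. A vanishing step size suppresses this noise, but it fails when informative losses arrive rarely. Our signal is instead nonzero only when the observed descent exceeds a quadratic penalty.

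For $a\le12$, define the nondecreasing $C^1$ function

$$
\psi(a)=9^{-(d+7)}\int_0^{\max\{a,0\}}s^{2d+2}\,\phi(s/288)\,\mathrm ds .
$$

---

**Algorithm 1: Layered Gradient-free Algorithm**

**Input:** a gauge $\phi$ and any probe lengths $\delta_t\in(0,1]$.

**Initialize:** $\tau$ zero states with the thresholds of Lemma 2.

**For** $t=1,2,\dots$, each agent $i$ does the following.

1. Play $x_t=P_X(v_t)$.
2. Draw a fresh common point $y_t$ uniformly from $X$, and compute
$$s_i^t=\frac{f_i^t(x_t)-f_i^t\big(x_t+\delta_t(y_t-x_t)\big)}{A\delta_t}.$$
3. When the average $s_t$ of these scalars arrives, set
$$\ell_t=\|y_t-v_t\|,\qquad Q_t=s_t-\tfrac12\ell_t^2+\|x_t-v_t\|^2,$$
$$w_t=\psi'(Q_t)\,\ell_t^{-2d}+2d\,\psi(Q_t)\,\ell_t^{-2d-2},$$
with $w_t=0$ if $\ell_t=0$. Apply (3) with $\xi_t=w_t(y_t-v_t)$.

---

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\Phi(e)=e^{2d}\psi(e^2/32)$. Algorithm 1 satisfies

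$$
\sum_{t=1}^\infty\mathbb E\,\Phi(e_t/A)\le72\cdot5120^d\,\tau J_\phi. \tag{5}
$$

If $J_\phi<\infty$ for some choice of minimizers, then for every $\rho\in(0,1)$,

$$
\lim_{T\to\infty}R_T^F=0\ \text{ almost surely},\qquad \lim_{T\to\infty}\mathbb E[R_T^F]=0 .
$$

*Proof.* After dividing the losses by $A$, we may assume $A=1$. Fix a round and condition on all earlier draws. Drop the index $t$ and write $z=x_*^t$. The points $x,v$ are now fixed, while $s,\ell,Q,w$ are functions of $y\in X$. In particular,

$$s(y)=\frac{f(x)-f(x+\delta(y-x))}{\delta}$$

is concave and $1$-Lipschitz, with $s(x)=0$. Also $0\le e\le2$ and $\ell\le4$.

*Step 1: size of the signal.* Since $x=P_X(v)$, both $\|y-x\|$ and $\|x-v\|$ are at most $\ell$. Thus $Q\le\ell+\ell^2/2\le3\ell$. With $u=\ell/96$, the definition of $\psi$ gives

$$
\psi'(Q)\le9^{-6}\ell^{2d+2}\phi(u),\qquad 2d\,\psi(Q)\le3\cdot9^{-6}\ell^{2d+3}\phi(u). \tag{6}
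$$

Because $7\cdot96^2<9^6$, it follows that

$$
\|\xi\|=w\ell\le9^{-6}(\ell+3)\ell^2\phi(u)\le b(u). \tag{7}
$$

*Step 2: direction of the signal.* Convexity gives $s(z)\ge e$. Convexity, smoothness and the minimality of $z$ give

$$
s(y)\le\langle\nabla f(x),x-y\rangle\le f(x)-f(y)+\tfrac12\|y-x\|^2\le e+\tfrac12\ell^2 .
$$

By the concavity of $s$,

$$
\langle\nabla s(y),z-y\rangle\ge s(z)-s(y)\ge-\tfrac12\ell^2. \tag{8}
$$

Let $U=\psi(Q)\ell^{-2d}$, with $U=0$ at $y=v$. Away from $v$,

$$\nabla U=\psi'(Q)\ell^{-2d}\,\nabla s-w\,(y-v).$$

By (6), $U=O(\ell^3)$ and $\|\nabla U\|=O(\ell^2)$, so $U$ is Lipschitz on $X$. Using (8) and the definition of $w$,

$$
\begin{aligned}
\langle\nabla U,z-y\rangle-d\,U
&\ge-w\langle y-v,z-y\rangle-\tfrac12\psi'(Q)\ell^{2-2d}-d\,\psi(Q)\ell^{-2d}\\
&=-w\langle y-v,z-y\rangle-\tfrac12w\ell^2\\
&=-\langle\xi,z-v\rangle+\tfrac12w\ell^2 .
\end{aligned}
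$$

Lemma 3 now yields the key inequality

$$
\mathbb E_y\langle\xi,z-v\rangle\ge\tfrac12\,\mathbb E_y[w\ell^2]. \tag{9}
$$

*Step 3: a large error produces a signal.* Let $\gamma=e/8$ and $y_0=x+\gamma(z-x)$. Concavity gives $s(y_0)\ge\gamma e$. Since $\frac12\|y_0-v\|^2\le\|y_0-x\|^2+\|x-v\|^2$,

$$Q(y_0)\ge\gamma e-4\gamma^2=e^2/16 .$$

The function $Q$ is $5$-Lipschitz on $X$. Hence $Q\ge e^2/32$ on the set $y_0+\frac{e^2}{320}(X-y_0)$. This set lies in $X$ and has probability $(e^2/320)^d$. Since $w\ell^2\ge2\cdot16^{-d}\psi(Q)$, we obtain

$$
\mathbb E_y[w\ell^2]\ge2\cdot5120^{-d}\,\Phi(e). \tag{10}
$$

*Step 4: summation.* By (7), inequality (4) applies with $u_t=\ell_t/96$. For this choice, $24u_t\|\xi_t\|=\frac14w_t\ell_t^2$. Taking expectations in (4) and using (9),

$$\tfrac14\sum_{t=1}^T\mathbb E[w_t\ell_t^2]\le36\tau J_\phi .$$

Together with (10), this proves (5).

If $J_\phi<\infty$, then $\sum_t\Phi(e_t)<\infty$ almost surely. The function $\Phi$ is increasing and positive on $(0,2]$. Therefore $e_t\to0$, and so $R_T^F\to0$, almost surely. Bounded convergence gives the limit in expectation. ∎

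**Corollary 1.** Under Assumptions 1–3, Algorithm 1 has the following properties.

(a) Given any nondecreasing sequence $\bar N_k\ge1$, one gauge makes the DFFR vanish for all losses with $N_k=O(\bar N_k)$.

(b) The gauge $\phi(u)=\exp(-1/u)$ makes the DFFR vanish whenever $V_q<\infty$ for some $q\ge1$. Neither $q$ nor $V_q$ needs to be known.

(c) If $p\ge3$, $p>q$ and $\phi(u)=u^{p-3}$, then for a constant $C_{d,p}$ depending only on $d$ and $p$,

$$
\sum_{T=1}^\infty\mathbb E\Big[\Big(\frac{(1-\rho)R_T^F}{A}\Big)^{6d+2p}\Big]\le C_{d,p}\,\tau\,\frac{1+V_q}{2^{p-q}-1}.
$$

*Proof.* For (a), set $\phi(2^{-k})=1/\bar N_k$ and $\phi(1)=1$, and interpolate linearly. For (b), use $N_k\le2^{kq}V_q$. In (c), the same inequality gives $J_\phi\le(1+V_q)/(2^{p-q}-1)$, and $\Phi(e)$ is a constant multiple of $e^{6d+2p}$. Apply (2) and (5). ∎

*Remark 2.* If $\delta_t\to0$, the error at the probe point vanishes as well. If instead $\delta_t=1$, smoothness is unnecessary. In that case $s(y)\le e$ directly, so (8) holds almost everywhere, and Theorem 1 holds for all convex $L$-Lipschitz losses with $A=L$.

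The constants above are exponential in $d$. For a fixed horizon, the layered update also gives polynomial bounds, using the standard two-point estimator [15].

Fix $q\in[1,2)$, $\alpha>0$ and $\delta_t\in(0,r)$. **Algorithm 1′** uses the thresholds $b_k=2^{-kq/2}$ and the following steps.

1. Set $\bar x_t=P_X(v_t)$ and play $x_t=(1-\delta_t/r)\bar x_t$.
2. Draw a common uniform unit vector $\zeta_t$. By averaging the local differences, form
$$\hat g_t=\frac d{\delta_t}\big[f_t(x_t+\delta_t\zeta_t)-f_t(x_t)\big]\zeta_t .$$
3. Project $\hat g_t$ onto $\{g:\langle g,v_t-\bar x_t\rangle\ge0\}$ to obtain $\tilde g_t$. Apply (3) with $\xi_t=-\alpha\tilde g_t$.

The last step is the constraint reduction of [16]. Both query points lie in $X$ by Assumption 2.

Let $\pi_1=\rho^{T-1}$ and $\pi_j=(1-\rho)\rho^{T-j}$ for $2\le j\le T$. Define

$$
V_q^\rho=\sum_{j=1}^T\pi_jV_q([j,T]),\qquad \kappa=\frac1{2^{1-q/2}-1},\qquad \beta_t=\Big(dL_s+\frac Lr\Big)\delta_t+3\kappa\alpha d^2L_s^2\delta_t^2 .
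$$

**Theorem 2.** Under Assumptions 1–3, for all $T$ and $\rho\in(0,1)$, Algorithm 1′ satisfies

$$
\mathbb E[R_T^F]\le\frac{36\kappa\tau}{\alpha}(1+V_q^\rho)+\sum_{t=1}^T\rho^{T-t}\big(12\kappa\alpha dL^2+\beta_t\big). \tag{11}
$$

Suppose in addition that each $f_t$ is convex and $L_s$-smooth on $\mathbb R^d$, with $\nabla f_t(x_*^t)=0$. Then $\alpha=1/(48\kappa dL_s)$ gives

$$
(1-\rho)\sum_{T\ge1}\mathbb E[R_T^F]=\sum_{t\ge1}\mathbb E[e_t]\le3456\,\kappa^2\tau dL_s(1+V_q)+2\sum_{t\ge1}\beta_t. \tag{12}
$$

*Proof.* Fix a round as before, and let $g=\nabla f(x)$ and $z=x_*^t$. Smoothness gives $\|\hat g-d\langle g,\zeta\rangle\zeta\|\le dL_s\delta/2$. Since $\mathbb E[\zeta\zeta^\top]=I/d$,

$$
\|\mathbb E\hat g-g\|\le\tfrac12dL_s\delta,\qquad \mathbb E\|\hat g\|^2\le2d\|g\|^2+\tfrac12d^2L_s^2\delta^2 .
$$

By convexity,

$$e\le\langle g,x-z\rangle\le\mathbb E\langle\hat g,\bar x-z\rangle+(dL_s+L/r)\delta .$$

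We have $\|\tilde g\|\le\|\hat g\|$ and $\tilde g=\hat g+\mu(v-\bar x)$ for some $\mu\ge0$. Also $\langle v-\bar x,\bar x-z\rangle\ge0$. Therefore

$$\langle\hat g,\bar x-z\rangle\le\langle\tilde g,\bar x-z\rangle\le\langle\tilde g,v-z\rangle=\langle\xi,z-v\rangle/\alpha .$$

For the present thresholds, $h(s)\le\kappa s$ and $\sum_k2^{-k}b_k(1+N_k(I))\le\kappa(1+V_q(I))$. Applying Lemma 1 to each copy on $[j,T]$ gives

$$
\sum_{t=j}^T\mathbb E[e_t]\le\frac{36\kappa\tau}{\alpha}\big(1+V_q([j,T])\big)+\sum_{t=j}^T\big(12\kappa\alpha d\,\mathbb E\|\nabla f_t(x_t)\|^2+\beta_t\big). \tag{13}
$$

Multiply by $\pi_j$ and sum over $j$. Since $\sum_{j\le t}\pi_j=\rho^{T-t}$, this proves (11).

Under the additional hypothesis, $f(z)\le f(x-g/L_s)\le f(x)-\|g\|^2/(2L_s)$. Thus $\|g\|^2\le2L_se$, and the gradient term in (13) is at most half of the left side. Taking $j=1$ and $T\to\infty$ proves (12). ∎

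*Remark 3.* Put $H=\sum_{t\le T}\rho^{T-t}$ and $P^\rho=V_1^\rho=\sum_{t<T}\rho^{T-t}\theta_t$. With $q=1$, small probes and the best $\alpha$, the bound (11) is

$$O\big(L\sqrt{d\tau H(1+P^\rho)}\big).$$

With any constant step, (1) is at least $\frac{4dL}{\rho-\lambda}\sqrt{nH(1+P^\rho)}$, where its drift is measured on the shrunken set. Since $\tau\le n$, we gain a factor of order at least $\sqrt d/(\rho-\lambda)$.

The bound (12) replaces the path length in the gradient-feedback bound of [5] by the $q$-variation, for any $q<2$. It uses only function values, at the cost of a factor $d$.

## IV. DFFR of the Layered Projection-free Algorithm

We now allow one local gradient per round, but access $X$ only through linear minimization. The decision follows the layered output by Frank–Wolfe steps. As in Garber and Kretzu [17], such a step either approaches the output or finds a hyperplane separating it from $X$. Two linear minimizations per round suffice.

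---

**Algorithm 2: Layered Projection-free Algorithm**

**Input:** a gauge $\phi$.

**Initialize:** $\tau$ zero states with the thresholds of Lemma 2, and $x_1=\dots=x_\tau=0$.

**For** $t=1,2,\dots$, each agent plays $x_t$. When $g_t=\frac1{nA}\sum_i\nabla f_i^t(x_t)$ arrives, it does the following.

1. Set $D_t=\|x_t-v_t\|$ and $\nu_t=(x_t-v_t)/D_t$, with $\nu_t=0$ if $D_t=0$.
2. Compute $\Gamma_t=\max_{a\in X}\langle g_t,x_t-a\rangle$ and $a_t\in\arg\min_{a\in X}\langle\nu_t,a\rangle$.
3. Set $m_t'=\Gamma_t^2/8-D_t$, $m_t''=\langle\nu_t,a_t-v_t\rangle$ and $m_t=\max\{0,m_t',m_t''\}$.
4. Apply (3) with $\xi_t=-b(m_t/48)\,g_t$ if $m_t'\ge m_t''$, and with $\xi_t=b(m_t/48)\,\nu_t$ otherwise.
5. Let $x_{t+\tau}$ be the point of the segment $[x_t,a_t]$ nearest to $v_t$.

---

**Theorem 3.** Suppose Assumptions 1–3 hold and $J_\phi<\infty$. Then Algorithm 2 satisfies $\lim_{T\to\infty}R_T^F=0$ for every $\rho\in(0,1)$. If $\phi(u)=u^{p-3}$ with $p\ge3$, then

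$$
\sum_{T=1}^\infty\Big(\frac{(1-\rho)R_T^F}{A}\Big)^{6p}\le C_p\,\tau J_\phi, \tag{14}
$$

where $C_p$ depends only on $p$.

*Proof.* Assume $A=1$, drop the index $t$, and write $z=x_*^t$. We have $0\le\Gamma\le2$ and $0\le m,D\le4$.

Convexity gives $e\le\Gamma$. By smoothness, moving a fraction $\Gamma/4$ of the way toward the maximizer that defines $\Gamma$ lowers $f$ by at least $\Gamma^2/8$. Hence $e\ge\Gamma^2/8$. It follows that

$$\langle-g,z-v\rangle\ge e-D\ge m',\qquad \langle\nu,z-v\rangle\ge m''.$$

With $u=m/48$, we get $\|\xi\|\le b(u)$ and $\langle\xi,z-v\rangle\ge48u\,b(u)$. Then (4) gives

$$
\sum_tu_t^3\phi(u_t)\le\tfrac32\tau J_\phi, \tag{15}
$$

and in particular $m_t\to0$.

Next we bound $D_+=D_{t+\tau}$. Suppose first that $m\le D/2$. Then $\langle x-v,a-x\rangle=Dm''-D^2\le-D^2/2$. Taking $\gamma=D^2/16\le1$,

$$\|x+\gamma(a-x)-v\|^2\le D^2-\gamma D^2+4\gamma^2=D^2(1-3D^2/64).$$

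Thus $\|x_{t+\tau}-v\|\le D-D^3/48$.

If instead $m>D/2$, then $\|x_{t+\tau}-v\|\le D\le D-D^3/48+2m/3$. By Lemmas 1 and 2, the output moves by at most $4u=m/12$. In both cases,

$$
D_+\le D-D^3/48+m. \tag{16}
$$

The map $D\mapsto D-D^3/48$ is continuous and nondecreasing on $[0,4]$. So $\bar D=\limsup_tD_t$ satisfies $\bar D\le\bar D-\bar D^3/48$, which forces $\bar D=0$. Finally,

$$
e^2\le\Gamma^2\le8(m+D), \tag{17}
$$

so $e_t\to0$ and $R_T^F\to0$.

For (14), let $C_p$ change from line to line. Inequality (15) gives $\sum_tm_t^p\le C_p\tau J_\phi$. We claim that

$$
D^{3p}/96\le D^{3p-2}-D_+^{3p-2}+C_pm^p. \tag{18}
$$

If $m\le D^3/96$, then (16) gives $D_+\le D(1-D^2/96)$, which implies (18). Otherwise $D^{3p}\le(96m)^p$ and $D+m\le8m^{1/3}$. In that case (18) follows from

$$D_+^{3p-2}-D^{3p-2}\le(3p-2)\,m\,(D+m)^{3p-3}\le C_pm^p .$$

Each copy starts with $D=0$, so summing (18) gives $\sum_tD_t^{3p}\le C_p\tau J_\phi$. By (17) and $m\le4$, we have $e^{6p}\le C_p(m^p+D^{3p})$. Now (2) proves (14). ∎

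## V. Examples and lower bounds

*Example 1.* Let $x_*^t=(-1)^tr\,\mathbf e_1/\log(t+2)$. The path length up to time $T$ is of order $T/\log T$, and every $V_q$ is infinite. A jump larger than $2^{-k}$ must start before time $\exp(2^{k+1})$, so $N_k\le\exp(2^{k+1})$. With $\phi(u)=\exp(-2/u)$, Algorithms 1 and 2 have vanishing DFFR for all admissible losses with these minimizers.

*Example 2.* Suppose the losses are random and independent of the agents' seed, and the minimizers form a martingale in $X$. The resets of $a^{k+1}$ in the proof of Lemma 1 occur at stopping times. Orthogonality of martingale increments bounds their expected number by $4^{k+1}$. Every jump larger than $2^{-k}$ spans a reset, so $\mathbb EN_k\le4^{k+1}$. Hence $\mathbb EJ_\phi<\infty$ for $\phi\equiv1$, and the DFFR vanishes almost surely.

The next theorem shows how far the hypotheses can be weakened.

**Theorem 4.** Let $X=\mathbb B$ and $L=L_s=1$. Fix any randomized algorithm, even one that sees all losses in full after each round. Each of the following holds for some loss sequence satisfying Assumption 1 and some choice of its minimizers.

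(a) Given any $\bar\theta_t\ge0$ with $\sum_t\bar\theta_t=\infty$: $\theta_t\le\bar\theta_t$ for all $t$, and $\limsup_T\mathbb E[R_T^F]\ge1$.

(b) For $d\ge2$: the minimizers converge, and $\limsup_T\mathbb E[R_T^F]>0$.

(c) The additional hypothesis of Theorem 2 holds and $V_q<\infty$ for all $q>2$, but $\sum_t\mathbb E[e_t]=\infty$.

*Proof.* Give all agents the same loss. The number $\mu_t=\mathbb E\big[\frac1n\sum_ix_i^t[1]\big]$ is determined by the algorithm and $f_1,\dots,f_{t-1}$, as is the law of the round-$t$ decisions. Choosing $f_t$ from these data therefore defines a deterministic loss sequence.

(a) Choose times $T_1<T_2<\cdots$ with $\sum_{T_j\le t<T_{j+1}}\bar\theta_t\ge2$. At $t=T_j$, let $f_t(x)=\pm x[1]$, with the sign chosen so that $\pm\mu_t\ge0$. Then $\mathbb E[e_t]\ge1$. Let all other losses be zero. Between the times $T_j$ every point is a minimizer, so $x_*^t$ can travel to its next required position within the drift bound.

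(b) Keep a counter $j$, initially $1$. There are two kinds of rounds.

If $\mu_t\le1/4$, take $f_t(x)=\frac14(x[1]-\frac12)^2$ and increase $j$ by one. Jensen's inequality gives $\mathbb E[e_t]\ge1/64$.

If $\mu_t>1/4$, take whichever of the two losses

$$f^\pm(x)=\tfrac14\big(x[2]\mp x[1]/j\big)^2$$

gives the larger expected error. Since $f^++f^-\ge x[1]^2/(2j^2)$, we get $\mathbb E[e_t]\ge1/(64j^2)$.

If the counter stays bounded, then $0$ is eventually always a minimizer, while $\mathbb E[e_t]$ stays bounded away from zero.

Otherwise $\mathbb E[e_t]\ge1/64$ infinitely often. Choose the minimizer $\mathbf e_1/2$ in rounds of the first kind, and $(\frac12,\pm\frac1{2j},0,\dots,0)$ in rounds of the second kind. These points converge to $\mathbf e_1/2$.

(c) We adapt the quadratic construction of [5]. Let $f_t(x)=\frac14\|x-x_*^t\|^2$ with $x_*^t=\pm t^{-1/2}\mathbf e_1$, choosing the sign so that $\pm\mu_t\le0$. Then $\mathbb E[e_t]\ge1/(4t)$, while $V_q\le2^q\sum_tt^{-q/2}$. ∎

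*Remark 4.* By part (a) and Corollary 1(b), a drift bound $\theta_t\le\bar\theta_t$ permits a guarantee of vanishing DFFR exactly when $\sum_t\bar\theta_t<\infty$. In particular, the vanishing-drift condition considered in [2] is insufficient for every algorithm.

By part (b) and Corollary 1(a), every prescribed bound on the jump counts is sufficient, but no algorithm handles all such bounds at once. Part (c) shows that (12) cannot extend beyond $q=2$. Parts (a) and (b) use losses with several minimizers, which both [2] and our upper bounds allow.

*Remark 5.* The proof of (a), with a single nonzero loss at a chosen time $T$, gives $\mathbb E[R_T^F]\ge1$ with a constant minimizer. Thus no convergence rate holds uniformly over loss sequences. This is why (5), (12) and (14) bound sums over time.

## VI. Conclusions

Two exact function values per agent and round suffice to drive DFFR to zero for general convex losses, under any prescribed bound on the jump counts of the minimizers. One gradient and two linear minimizations per round also suffice. Convergence of the minimizers alone does not.

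We do not claim that the summability exponents in Corollary 1 and Theorem 3 are optimal. It remains open whether Theorem 1 holds with polynomial dependence on $d$, and whether a bound like (12) holds at $q=2$.
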